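# Secret-Key Generation From Degraded Compound Sources With Arbitrary Marginals and Rate-Limited One-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals generate a Secret-Key by means of one public message, using a finite-alphabet memoryless source whose distribution is only known to lie in a given set. For degraded sources of this kind, Tavangaran, Boche, and Schaefer found a single-letter capacity formula when the transmitter has finitely many possible marginals and the communication rate is unlimited. This work removes both restrictions, with degradedness required of the closure of the set. At unlimited rate their formula, evaluated on the closure, holds for every set of marginals. Under every positive rate constraint, a single-letter rate is achievable and is at least half of the capacity. It equals the capacity if the transmitter's alphabet is binary, or if each marginal is compatible with at most two receiver channels or with only one eavesdropper channel. These numbers of channels are best possible. For a degraded source with three receiver channels and two eavesdropper channels, there is a rate constraint at which every finite-letter version of the formula is strictly below the capacity.

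## I. Introduction

Correlated observations and a public channel allow two terminals to agree on a Secret-Key (SK) whose security needs no computational assumption [1], [2]. For a known source, the SK capacity with one-way communication has a single-letter formula at every communication rate [3]. In practice the source statistics are estimated, and a single protocol has to work for all distributions that remain possible. This leads to compound sources, which were treated in [4] for an eavesdropper who sees only the public message.

Tavangaran, Boche, and Schaefer [5] allowed the eavesdropper to observe the source as well. Their main result, [5, Theorem 3], is a single-letter capacity formula for degraded compound sources. It assumes finitely many marginals at the transmitter and unlimited communication. For limited communication, [5] gives only a lower bound.

Later work added a rate constraint to the multi-letter formula of [5], still for finitely many marginals [6]. Boche and Janßen [7] obtained a multi-letter formula for unlimited communication and infinitely many marginals, also for quantum observations. They assumed a regularity condition and showed that their formula can fail without it. Inner and outer bounds for related rate-limited models, which meet in special cases, are given in [8], [9]. Single-letter results for several receivers without eavesdropper side information are given in [10], [11].

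In this work, the set of marginals and the rate constraint are both arbitrary. Three results are proved.

1. The capacity of any finite-alphabet compound source is the infimum of the capacities of the single-marginal classes of its closure. No regularity condition is needed.
2. If the closure is degraded, a single-letter expression determines the capacity within a factor of two at every rate. The expression is exact for unlimited communication, which contains [5, Theorem 3]. It is exact at all rates for a binary transmitter alphabet, for at most two receiver channels per marginal, and for one eavesdropper channel per marginal.
3. With three receiver channels and two eavesdropper channels, the expression and all its finite-letter versions can fail to be exact.

The converse in [5] applies the known-source bound to the worst pair of a receiver channel and an eavesdropper channel. Under a rate constraint this is not enough, and one auxiliary random variable must be found for all pairs at once. We build it from the identification of Csiszár and Körner [12]. One of our exactness conditions, a channel lying between two families of channels, is taken from work on compound broadcast and wiretap channels [13], [14]. The factor of two adapts the hybrid argument used to analyze greedy maximization of $k$-submodular functions [15], [16]. The counterexample uses the sum-difference inequality of Katz and Tao [17].

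Section II describes the model and Section III states the results. Section IV contains the proofs and Section V concludes.

*Notation:* Random Variables (RVs) and channel outputs have finite alphabets. Logarithms are to base 2, and $h$ is the binary entropy. For Probability Distributions (PDs), $\|P-Q\|$ is the 1-norm distance. For a function, $\|f\|$ is the size of its range. The output of a channel $W$ with input $X$ is written $W(X)$, and $W(X^k)$ denotes $k$ memoryless uses. The identity channel is $\mathrm{id}$. We write $W\succeq W'$ if $W'$ equals $W$ followed by some channel. Given channels $W_t$ and a PD $\mu$ on finitely many indices, the *labelled mixture* $W_\mu$ draws $t$ from $\mu$ and outputs $(t,W_t(X))$.

## II. SK Generation Model

The transmitter (Alice), the receiver (Bob), and the eavesdropper (Eve) observe $X^n$, $Y^n$, and $Z^n$. The triples are independent with a common PD $Q$, called the state. It belongs to a known nonempty set $\mathfrak S$ of PDs on the finite set $\mathcal X\times\mathcal Y\times\mathcal Z$, called the compound source. The first two definitions are those of [5].

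**Definition 1.** A one-way protocol consists of a public message $f_{\rm c}(X^n)$, a key $K_{\rm A}\in\mathcal K$ that is a function of $X^n$, and a key $K_{\rm B}\in\mathcal K$ that is a function of $(Y^n,f_{\rm c}(X^n))$. Its security index is $\log|\mathcal K|-H(K_{\rm A}|Z^n,f_{\rm c}(X^n))$.

**Definition 2.** A rate $R\ge0$ is achievable under the constraint $\Gamma\in(0,\infty]$ if, for every $\delta>0$ and all large $n$, there is a protocol with
$$\log\|f_{\rm c}\|<n(\Gamma+\delta),\qquad \log|\mathcal K|>n(R-\delta),$$
for which $\Pr(K_{\rm A}\ne K_{\rm B})$ and the security index are below $\delta$ in every state. The supremum of these rates is $C_{\rm sk}(\mathfrak S,\Gamma)$.

Alice can learn her marginal only approximately. We therefore group the states after taking the closure $\overline{\mathfrak S}$.

**Definition 3.** Let $\mathcal M:=\{Q_X:Q\in\overline{\mathfrak S}\}$. For $P\in\mathcal M$, let
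$$\mathfrak S_P:=\{Q\in\overline{\mathfrak S}:Q_X=P\},\quad \mathcal B_P:=\{Q_{Y|X}:Q\in\mathfrak S_P\},\quad \mathcal E_P:=\{Q_{Z|X}:Q\in\mathfrak S_P\}.$$
The input alphabet of these channels is the support of $P$. The source is *degraded* if $B\succeq E$ for all $P\in\mathcal M$, $B\in\mathcal B_P$, and $E\in\mathcal E_P$.

This is the Markov condition $X-Y_r-Z_t$ of [5, Theorem 3], written in terms of channels because different states have no prescribed joint law. If there are finitely many marginals, the closure adds no requirement. Indeed, $\mathfrak S_P$ is then the closure of the set of states with marginal $P$, and the relation $\succeq$ is preserved under limits.

**Definition 4.** Fix $P\in\mathcal M$. A *description of length $k$* is a RV $V$ jointly distributed with $X^k\sim P^k$. Channel noise is always independent of $(V,X^k)$. Put $I_V(W):=I(V;W(X^k))$ and
$$\gamma(V):=\frac1k\Big[I_V(\mathrm{id})-\inf_{B\in\mathcal B_P}I_V(B)\Big],\qquad \rho(V):=\frac1k\Big[\inf_{B\in\mathcal B_P}I_V(B)-\sup_{E\in\mathcal E_P}I_V(E)\Big].$$
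For $\Gamma\in[0,\infty]$, let $F_k(P,\Gamma)$ be the supremum of $\rho(V)$ over descriptions of length $k$ with $\gamma(V)\le\Gamma$. Let $F_\infty:=\sup_kF_k$.

The single-letter expression studied here is
$$F(\Gamma):=\inf_{P\in\mathcal M}F_1(P,\Gamma)=\inf_{P\in\mathcal M}\ \sup_{V}\Big\{\inf_{B\in\mathcal B_P} I(V;B(X))-\sup_{E\in\mathcal E_P} I(V;E(X))\Big\},\tag{1}$$
where $V$ must satisfy $I(V;X|B(X))\le\Gamma$ for all $B\in\mathcal B_P$.

For finite families, the support lemma [18] shows that $|\mathcal X|+|\mathcal B_P|+|\mathcal E_P|$ values of $V$ suffice. In general one can merge values of $V$ with nearby posteriors. This approximates (1) with a number of values depending only on the accuracy and the source alphabets.

## III. SK Capacity Results

The first theorem reduces an arbitrary compound source to sources with one marginal.

**Theorem 1.** *For every compound source and every $\Gamma\in(0,\infty]$,*
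$$C_{\rm sk}(\mathfrak S,\Gamma)=\inf_{P\in\mathcal M}C_{\rm sk}(\mathfrak S_P,\Gamma).\tag{2}$$
*If the source is degraded, then $C_{\rm sk}(\mathfrak S_P,\Gamma)=F_\infty(P,\Gamma)$ for every $P\in\mathcal M$.*

*Proof sketch:* A good protocol for $\mathfrak S_P$ satisfies entropy inequalities that persist near $\mathfrak S_P$. Repeating it and hashing gives a protocol for a whole neighborhood. Finitely many neighborhoods suffice, and Alice selects one from a short prefix of her observation. ∎

The main result replaces the multi-letter quantity $F_\infty$ by (1).

**Theorem 2.** *Let $\mathfrak S$ be degraded in the sense of Definition 3, with arbitrary sets of states and marginals. Let $\Gamma\in(0,\infty]$ and $C:=C_{\rm sk}(\mathfrak S,\Gamma)$.*

*a) The equality $C=F(\Gamma)$ holds if each $P\in\mathcal M$ satisfies at least one of the following conditions:*

- *(i) $\Gamma\ge H(X|B(X))$ for all $B\in\mathcal B_P$.*
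- *(ii) $|\mathcal B_P|\le2$.*
- *(iii) Some channel $D$ satisfies $B\succeq D\succeq E$ for all $B\in\mathcal B_P$ and $E\in\mathcal E_P$. This includes $|\mathcal E_P|=1$.*
- *(iv) $P$ is supported on at most two letters.*

*In particular,*
$$C_{\rm sk}(\mathfrak S,\infty)=\inf_{P\in\mathcal M}\Big\{\inf_{B\in\mathcal B_P}I(X;B(X))-\sup_{E\in\mathcal E_P}I(X;E(X))\Big\}.\tag{3}$$

*b) Without any of these conditions,*
$$F(\Gamma)\le C\le2F(\Gamma)\qquad\text{and}\qquad C\le F(\Gamma+C).\tag{4}$$
*If $|\mathcal E_P|\le T$ for all $P$, the factor $2$ can be replaced by $2-1/T$.*

*Proof sketch:* A description of length $k$ is turned into a description of one random coordinate by appending noisy versions of the other coordinates. Under (ii)–(iv), the noise can be chosen so that $\gamma$ does not increase and $\rho$ does not decrease. In general, Eve's channels are replaced by their worst labelled mixture, to which (iii) applies. This replacement loses at most a factor of two. ∎

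For finitely many marginals, (3) is [5, Theorem 3]. By (ii), the capacity of every degraded source with two states is single-letter at all rates. The last bound in (4) says that single-letter coding reaches the capacity if it may send one extra public bit per key bit.

Two examples explain the form of the theorem. In both, $X=(X',X'')$ consists of two bits.

*The worst pair does not determine the capacity.* Let $X$ be uniform and $Z$ constant. Let $Y=X'$ in one state and $Y=X''$ in the other. Each state alone has capacity 1 for every $\Gamma$. Since $I(V;X)\ge I(V;X')+I(V;X'')$, Theorem 2 gives the compound capacity $\min\{\Gamma,1\}$.

*The closure is needed.* In one state let $X$ be uniform, $Y=X'$, and $Z$ constant. In further states let $Y=X$ and $Z=X'$, with distinct nonuniform marginals of full support that converge to the uniform PD. Without the closure, the right side of (3) would be positive. The capacity is zero, because at the uniform marginal the channel $X\mapsto X'$ belongs to both families. An effect of this kind was found in [7].

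The last theorem shows that equality in Theorem 2 does not extend to all degraded sources.

**Theorem 3.** *There is a degraded source with three states, $|\mathcal X|=19$, one marginal $P$, $|\mathcal B_P|=3$, and $|\mathcal E_P|=2$, such that*
$$F(\Gamma)\le\tfrac85\,\Gamma<\tfrac{218}{135}\,\Gamma\le C_{\rm sk}(\mathfrak S,\Gamma)\qquad\text{for }0<\Gamma\le0.18.\tag{5}$$
*For the same source there is $\Gamma^*\in(0,\infty)$ with $F_k(P,\Gamma^*)<C_{\rm sk}(\mathfrak S,\Gamma^*)$ for every $k\in\mathbb N$.*

Consider all degraded sources with at most $b$ channels for Bob and at most $T$ channels for Eve per marginal. By Theorems 2 and 3, (1) is the capacity of all of them at all rates **if and only if $b\le2$ or $T=1$**.

Theorem 3 also shows that the lower bound of [5, Theorem 1] is not always tight. That bound has a second auxiliary RV $U$ with $U-V-X$, which does not help for degraded sources. Its rate constraint implies $\gamma(V)\le\Gamma$, and conditioning on $U$ subtracts $I_U(B)-I_U(E)\ge0$ from $I_V(B)-I_V(E)$.

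## IV. Proofs

Subsection A collects known tools. Subsection B proves a coding lemma and a single-letterization lemma. Subsection C proves the theorems.

### A. Preliminaries

**Lemma 1.**

1. *(Continuity [19].) If two PDs on $d$ points are at 1-norm distance $2\theta$, their entropies differ by at most $\theta\log d+h(\theta)$.*
2. *(Covering [18].) Let $P_{XV}$ and $\epsilon>0$ be given, and let $X^m\sim P_X^m$. For large $m$ there is a map $v:\mathcal X^m\to\mathcal V^m$ with $\log\|v\|\le m(I(V;X)+\epsilon)$ such that, with probability at least $1-\epsilon$, the joint type of $(X^m,v(X^m))$ is within $\epsilon$ of $P_{XV}$.*
3. *(Leftover hashing; see [20].) For RVs $A,Z$, a uniformly random map $\psi$ into $\{0,1\}^\ell$, and any real $\lambda$,*
$$\mathbb E_\psi\big\|P_{\psi(A)Z}-\mathrm{unif}\times P_Z\big\|\le2\Pr\{-\log P_{A|Z}(A|Z)<\lambda\}+2^{(\ell-\lambda)/2}.$$
4. *(Blackwell [21].) Let $X\in\{0,1\}$ have full support. Let $\Pi_W$ be the posterior probability of $X=1$ given $W(X)$, and put $\phi_W(a):=\mathbb E|\Pi_W-a|$. Then $W\succeq W'$ if and only if $\phi_W\ge\phi_{W'}$ on $\mathbb R$.*

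The next inequality is the entropy form of an argument in [17], and appears in [22]. We recall its short proof.

**Lemma 2.** *RVs $A,M$ in a finite abelian group satisfy*
$$5H(A,M)+H(A-M)\le4H(A)+4H(M)+3H(A+M).$$

*Proof.* Let $M'$ be a conditionally independent copy of $M$ given $A$. The triple $\Omega=(A,M,M')$ has entropy $2H(A,M)-H(A)$. Form a Markov chain of copies $\Omega_j=(A_j,M_j,M'_j)$, $j=0,\dots,3$. The three steps resample $\Omega$ conditionally on $(A+M,A+M')$, on $(M,M')$, and on $(A+M,M')$, in this order. Then
$$H(\Omega_0,\dots,\Omega_3)\ge4H(\Omega)-3H(A+M)-3H(M).$$
The tuple $(\Omega_0,A_2,M_3)$ determines $A_3-M_3'=A_2-M_3+M_0-M_0'$. Together with $(A_3,M_3')$, it determines the whole chain. Hence
$$H(\Omega_0,\dots,\Omega_3)\le H(\Omega)+H(A)+H(M)+H(A,M)-H(A-M).$$
Comparing the two bounds proves the claim. ∎

We also use time sharing: one of several descriptions is chosen at random, and the choice is included in the description. This averages every $I_V(W)$, so $\gamma$ is convex and $\rho$ is concave under time sharing. Time sharing with a constant scales both by the same factor. Therefore
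$$F_k(P,\Gamma)\le F_k(P,\Gamma')\le\frac{\Gamma'}{\Gamma}F_k(P,\Gamma)\qquad(0<\Gamma\le\Gamma'<\infty).\tag{6}$$
In particular, $F_k$ and $F_\infty$ are continuous in $\Gamma\in(0,\infty)$.

### B. Coding and Single-Letterization Lemmas

**Lemma 3.** *Let $U=u(X^k)$ and $A=a(X^k)$. Suppose that every state in an arbitrary set $\mathcal Q$ satisfies*
$$H(A|U,Y^k)\le k\alpha,\qquad H(A|U,Z^k)\ge k\beta.$$
*Let $0\le R<\beta-\alpha$ and $\Gamma'>\alpha+\frac1k\log\|u\|$. For all large $n$ there are protocols with $\mathcal K=\{0,1\}^{\lfloor nR\rfloor}$ and $\log\|f_{\rm c}\|\le n\Gamma'$ whose error probability and security index tend to zero uniformly on $\mathcal Q$.*

*Proof.* Choose $\tau>0$ with $R<\beta-\alpha-4\tau$ and $\alpha+2\tau+\frac1k\log\|u\|<\Gamma'$. Use $N=\lfloor n/k\rfloor$ blocks and discard the remaining symbols. Write $\tilde Y=(U,Y^k)$ and $\tilde Z=(U,Z^k)$.

Let $\varphi$ and $\kappa$ be independent uniformly random maps that send $A^N$ to $\lceil Nk(\alpha+2\tau)\rceil$ and $\lfloor nR\rfloor$ bits. Alice publishes $U^N$ and $\varphi(A^N)$, and her key is $\kappa(A^N)$. Bob lists the sequences whose empirical conditional entropy given $\tilde Y^N$ is at most $k(\alpha+\tau)$. If exactly one has the published hash value, he applies $\kappa$ to it. Otherwise he outputs a fixed key.

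By Hoeffding's inequality and Lemma 1.1, the empirical conditional entropies of $A^N$ given $\tilde Y^N$ and given $\tilde Z^N$ are within $k\tau$ of the true ones, except with exponentially small probability. This bound is uniform in the state. Bob's list has at most $\mathrm{poly}(N)\,2^{Nk(\alpha+\tau)}$ members. Thus his error probability $p_Q$ has exponentially small expectation.

The quantity $-\log P_{A|\tilde Z}^N(A^N|\tilde Z^N)$ is at least $N$ times the empirical conditional entropy. Apply Lemma 1.3 to $\psi=(\varphi,\kappa)$ with $\lambda=Nk(\beta-\tau)$. Here $\ell-\lambda\le-Nk\tau+O(1)$, so the distance $d_Q$ in that lemma also has exponentially small expectation, uniformly in $Q$.

Choose polynomially many states in $\mathcal Q$ such that every state in $\mathcal Q$ is within $n^{-3}$ of one of them. Some realization of $(\varphi,\kappa)$ makes the sum of $p_Q+d_Q$ over these states exponentially small. Since $\|Q^n-Q'^n\|\le n\|Q-Q'\|$, this realization has $p_Q+d_Q=O(n^{-2})$ uniformly on $\mathcal Q$.

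Given Eve's view, the key is therefore at average distance $O(n^{-2})$ from the uniform PD. By Lemma 1.1 and the concavity of $h$, the security index is $O(1/n)$. ∎

Now fix a description $V$ of length $k$. For channels $D_1,D_2$, let
$$O_i:=\big(D_1(X_1),\dots,D_1(X_{i-1}),D_2(X_{i+1}),\dots,D_2(X_k)\big),$$
$$\Delta(W,W'|D_1,D_2):=\sum_{i=1}^k\big[I(V;O_i,W(X_i))-I(V;O_i,W'(X_i))\big].$$
Let $J$ be uniform on $\{1,\dots,k\}$ and independent of everything else. Then $V[D_1,D_2]:=(J,V,O_J)$ is a description of length one of $X_J\sim P$.

**Lemma 4.**

1. *For $V'=V[D_1,D_2]$, one has $k\,[I_{V'}(W)-I_{V'}(W')]=\Delta(W,W'|D_1,D_2)$.*
2. *$\Delta(W,W'|W,W')=\Delta(W,W'|W',W)=I_V(W)-I_V(W')$.*
3. *If $W\succeq W'$, $D_1\succeq D_1'$, and $D_2\succeq D_2'$, then*
$$\Delta(W,W'|D_1,D_2)\ge\Delta(W,W'|D_1',D_2')\ge0.$$
4. *$\Delta$ is affine under labelled mixtures in each of its first two arguments.*

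*Proof.* Since $O_i$ is independent of $W(X_i)$ and of $W'(X_i)$, the $i$-th summand equals
$$I(V,O_i;W(X_i))-I(V,O_i;W'(X_i)).\tag{7}$$
Averaging over $i$ gives 1), because $J$ is independent of $X_J$. Both sums in 2) telescope.

For 3), generate $W'(X_i)$ from $W(X_i)$. Then (7) equals $I(V,O_i;W(X_i)|W'(X_i))$. This is nonnegative, and it cannot increase when $O_i$ is passed through a further channel. Statement 4) follows by conditioning on the independent label at position $i$. ∎

### C. Proof of Main Results

***Proof of Theorem 1.*** For a fixed protocol, the error probability and the security index are continuous in the state. Hence $\mathfrak S$ and $\overline{\mathfrak S}$ have the same capacity. This gives "$\le$" in (2).

For the other direction, let $0<R<\inf_PC_{\rm sk}(\mathfrak S_P,\Gamma)$ and $0<\epsilon<R/4$. For each $P$, take a protocol for $\mathfrak S_P$ as in Definition 2, with small $\delta$ and large block length $k=k(P)$. Let $U=u(X^k)$ be its public message and $A=K_{\rm A}$.

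Secrecy gives $H(A|U,Z^k)>\log|\mathcal K|-\delta$, and hence $\log|\mathcal K|<k\log|\mathcal X|+\delta$. With Fano's inequality, we can therefore arrange that
$$H(A|U,Y^k)<k\epsilon,\qquad H(A|U,Z^k)>k(R-\epsilon),\qquad\log\|u\|<k(\Gamma+\epsilon)\tag{8}$$
throughout $\mathfrak S_P$.

The states satisfying (8) form an open set. Since $\overline{\mathfrak S}$ is compact, there is $\eta_P>0$ such that this set contains
$$\mathcal Q_P:=\{Q\in\overline{\mathfrak S}:\|Q_X-P\|\le3\eta_P\}.$$
Lemma 3 gives protocols for $\mathcal Q_P$ with key rate $R-3\epsilon$ and communication rate at most $\Gamma+3\epsilon$. Their key sets do not depend on $P$. Cover the compact set $\mathcal M$ by finitely many open balls with centers $P_j$ and radii $\eta_{P_j}$.

Alice computes the type of her first $\lceil\sqrt n\rceil$ symbols. She announces the first $j$ for which this type is within $2\eta_{P_j}$ of $P_j$, or $j=1$ if there is none. The protocol for $\mathcal Q_{P_j}$ is then run on the remaining symbols, which are independent of the prefix.

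If the type is within $\min_j\eta_{P_j}$ of $Q_X$, then such an index exists and $Q\in\mathcal Q_{P_j}$. The opposite event has probability $O(e^{-c\sqrt n})$ for some $c>0$, uniformly in $Q$. Revealing the prefix to Eve can only increase the security index. Conditioning on the prefix, the bad event adds $O(e^{-c\sqrt n})$ to the error probability and $O(ne^{-c\sqrt n})$ to the security index. As $\epsilon$ is arbitrary, $R$ is achievable. This proves (2).

Now let the source be degraded and fix $P$. Any achievable rate $R$ for $\mathfrak S_P$ yields (8) for every $\epsilon>0$. The first inequality in (8) involves only Bob's channel and the second only Eve's. They therefore hold for all $B\in\mathcal B_P$ and all $E\in\mathcal E_P$. For $V=(U,A)$,
$$k\gamma(V)=\sup_BH(U,A|B(X^k))\le k(\Gamma+2\epsilon),$$
$$I_V(B)-I_V(E)=I_U(B)-I_U(E)+H(A|U,E(X^k))-H(A|U,B(X^k))\ge k(R-2\epsilon).$$
The last step uses $B\succeq E$. Thus $R-2\epsilon\le F_\infty(P,\Gamma+2\epsilon)$, and (6) gives $R\le F_\infty(P,\Gamma)$.

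Conversely, let $\gamma(V)\le\Gamma$ and $\rho(V)>0$. By treating a block as one letter, we may assume that $V$ has length one. Take $A=v(X^m)$ from Lemma 1.2, and let $V'$ be its coordinate at an independent uniform position $J$. Since the source is memoryless, every channel $W$ satisfies
$$I(A;W(X^m))\ge mI(V';W(X_J)),$$
$$H(A|W(X^m))=I(A;X^m|W(X^m))\ge mI(V';X_J|W(X_J)).$$
The law of $(X_J,V')$ tends to $P_{XV}$ as $\epsilon\to0$, and $H(A)\le m(I(V;X)+\epsilon)$. By Lemma 1.1, uniformly in $B$ and $E$,
$$H(A|B(X^m))\le m(\gamma(V)+o(1)),\qquad H(A|E(X^m))\ge m(\gamma(V)+\rho(V)-o(1)).$$
Lemma 3 with constant $U$ shows that $\rho(V)$ is achievable. ∎

***Proof of Theorem 2.*** By Theorem 1, $C=\inf_PF_\infty(P,\Gamma)\ge F(\Gamma)$. It remains to bound $F_\infty$ for each $P$, so we fix $P$ and omit it from the notation. Throughout, $V$ is a description of length $k$ with $\gamma(V)\le\Gamma$.

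We begin with an approximation. For descriptions $V'$ of length one, Lemma 1.1 shows that $I_{V'}(W)$ is uniformly continuous in $W$, uniformly in $V'$. Given $\epsilon>0$, there are thus finite subfamilies $\mathcal B'\subset\mathcal B$ and $\mathcal E'\subset\mathcal E$ such that, for all such $V'$,
$$\min_{\mathcal B'}I_{V'}\le\inf_{\mathcal B}I_{V'}+\epsilon,\qquad\max_{\mathcal E'}I_{V'}\ge\sup_{\mathcal E}I_{V'}-\epsilon.\tag{9}$$
Replacing $\mathcal E$ by $\mathcal E'$ does not decrease any $F_k$, and it increases $F_1$ by at most $\epsilon$. For case (iv) and for the factor of two, we may therefore assume that $\mathcal E$ is finite.

*Part a), case (i).* Generate Eve's output from Bob's. Then
$$I_V(B)-I_V(E)=I(V;B(X^k)|E(X^k))\le k\,[I(X;B(X))-I(X;E(X))].$$
Hence $\rho(V)\le\rho(X)$. Condition (i) says that $\gamma(X)\le\Gamma$, so $F_\infty=F_1=\rho(X)$. This also proves (3).

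*Case (ii).* Let $\mathcal B=\{B_1,B_2\}$, possibly with $B_1=B_2$, and put $V'=V[B_1,B_2]$. For every $E\in\mathcal E$, Lemma 4 gives
$$\begin{aligned}
\Delta(\mathrm{id},B_1|B_1,B_2)&\le\Delta(\mathrm{id},B_1|B_1,\mathrm{id})=I_V(\mathrm{id})-I_V(B_1),\\
\Delta(\mathrm{id},B_2|B_1,B_2)&\le\Delta(\mathrm{id},B_2|\mathrm{id},B_2)=I_V(\mathrm{id})-I_V(B_2),\\
\Delta(B_1,E|B_1,B_2)&\ge\Delta(B_1,E|B_1,E)=I_V(B_1)-I_V(E),\\
\Delta(B_2,E|B_1,B_2)&\ge\Delta(B_2,E|E,B_2)=I_V(B_2)-I_V(E).
\end{aligned}$$
By Lemma 4.1, $\gamma(V')\le\gamma(V)$ and $\rho(V')\ge\rho(V)$. Thus $F_\infty=F_1$.

*Case (iii).* Put $V'=V[\mathrm{id},D]$. For all $B$ and $E$,
$$\Delta(\mathrm{id},B|\mathrm{id},D)\le\Delta(\mathrm{id},B|\mathrm{id},B),\qquad\Delta(B,E|\mathrm{id},D)\ge\Delta(B,E|B,E).\tag{10}$$
The same conclusion follows.

*Case (iv).* A deterministic $X$ is trivial, so let $X\in\{0,1\}$ with $p=P(1)\in(0,1)$. We use the lattice property of binary-input channels (see [23]). As $\mathcal E$ is finite, the function $\phi:=\max_{E}\phi_E$ from Lemma 1.4 is convex and piecewise linear. It equals $|a-p|$ for $a\notin(0,1)$.

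Let $w(\pi)$ be half the jump of its slope at $\pi$. Then $w$ is a finitely supported PD on $[0,1]$ with mean $p$, and $\phi(a)=\sum_\pi w(\pi)|\pi-a|$. The channel
$$D(\pi|1)=\frac{w(\pi)\pi}{p},\qquad D(\pi|0)=\frac{w(\pi)(1-\pi)}{1-p}$$
has $\phi_D=\phi$. Degradedness gives $\phi_B\ge\phi\ge\phi_E$ for all $B$ and $E$. By Lemma 1.4, case (iii) applies.

*Part b), the multiplicative bound.* Let $\mathcal E=\{E_1,\dots,E_T\}$. Consider the set of all $y\in\mathbb R^T$ for which some $V'$ of length one satisfies
$$\gamma(V')\le\Gamma,\qquad y_t\le\inf_BI_{V'}(B)-I_{V'}(E_t)\quad\text{for all }t.$$
This set is convex by time sharing, and it does not meet $(F_1(\Gamma),\infty)^T$. A separating hyperplane gives a PD $\mu$ with $\sum_t\mu_ty_t\le F_1(\Gamma)$ on the whole set.

The single-letter value for the families $\mathcal B$ and $\{E_\mu\}$ is therefore at most $F_1(\Gamma)$. Every $B$ satisfies $B\succeq E_\mu$. Applying case (iii) to these families gives
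$$\inf_BI_V(B)-I_V(E_\mu)\le kF_1(\Gamma).\tag{11}$$

The channel $E_\mu$ draws a new index for every symbol, whereas Eve keeps one index for the whole block. To compare the two, fix $B$ and put
$$G:=I_V(B)-I_V(E_\mu),\qquad a_t:=\Delta(B,E_t|E_\mu,B)\ge0.$$
Lemma 4 gives $\sum_t\mu_ta_t=\Delta(B,E_\mu|E_\mu,B)=G$. It also gives
$$\begin{aligned}
I_V(E_\mu)-I_V(E_t)&=\Delta(E_\mu,E_t|E_\mu,E_t)=\sum_{t'\ne t}\mu_{t'}\,\Delta(E_{t'},E_t|E_\mu,E_t)\\
&\le(1-\mu_t)\,\Delta(B,E_t|E_\mu,E_t)\le(1-\mu_t)\,a_t.
\end{aligned}\tag{12}$$
The first inequality uses $\Delta(B,E_{t'}|E_\mu,E_t)\ge0$. The second uses $B\succeq E_t$ in the last argument of $\Delta$.

Some $t$ satisfies $(1-\mu_t)a_t\le(1-1/T)G$. Otherwise all $\mu_t<1$, and the convexity of $x/(1-x)$ gives the contradiction
$$G=\sum_t\mu_ta_t>\Big(1-\frac1T\Big)G\sum_t\frac{\mu_t}{1-\mu_t}\ge G.$$
Using (12) for this $t$, we obtain
$$I_V(B)-\max_tI_V(E_t)\le(2-1/T)\,[I_V(B)-I_V(E_\mu)].$$
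Take the infimum over $B$ and apply (11). This gives $\rho(V)\le(2-1/T)F_1(\Gamma)$.

*Part b), the bound $C\le F(\Gamma+C)$.* By part a), we may assume $\Gamma<\infty$. Put $R=\rho(V)\ge0$ and take $\mathcal B'$ from (9). For a PD $\nu$ on $\mathcal B'$, the labelled mixture satisfies $B_\nu\succeq E$ for all $E$.

Let $V_\nu=V[\mathrm{id},B_\nu]$. The second inequality in (10) needs only $D\succeq E$, so $\rho(V_\nu)\ge R$. By Lemma 4,
$$\sum_{B\in\mathcal B'}\nu(B)\,[I_{V_\nu}(\mathrm{id})-I_{V_\nu}(B)]=\frac{I_V(\mathrm{id})-I_V(B_\nu)}k\le\frac{I_V(\mathrm{id})-\sup_EI_V(E)}k\le\Gamma+R.\tag{13}$$

Consider the vectors $(I_{V'}(\mathrm{id})-I_{V'}(B))_{B\in\mathcal B'}$, where $V'$ has length one and $\rho(V')\ge R$. They form a nonempty convex set. This set meets $(-\infty,\Gamma+R+\epsilon)^{\mathcal B'}$, since otherwise a separating hyperplane would give a $\nu$ that violates (13). By (9), $R\le F_1(\Gamma+R+2\epsilon)$. By (6), $R\le F_1(\Gamma+R)$.

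Time sharing with a constant and continuity extend this inequality to every $R\in[0,F_\infty(\Gamma)]$. In particular it holds for $R=C$. Taking the infimum over $P$ completes the proof. ∎

***Proof of Theorem 3.***

*Step 1: The source.* Let $\mathcal G=\{a\in\mathbb F_3^3:a_1+a_2+a_3=0\}$. Define linear forms $\lambda_r(a)=a_r$ for $r=1,2,3$, and $\lambda_4(a)=a_1-a_2$. Their kernels are the four distinct lines through the origin of the plane $\mathcal G$. A cyclic shift of the coordinates permutes $\lambda_1,\lambda_2,\lambda_3$. It fixes $\lambda_4$, because $a_2-a_3=a_1-a_2$ on $\mathcal G$.

Let $X$ be uniform on $\{0\}\cup(\{1,2\}\times\mathcal G)$. Thus $X$ has a label $\Theta\in\{0,1,2\}$ and, if $\Theta\ne0$, a point $\xi\in\mathcal G$. Every channel reveals $\Theta$. If $\Theta\ne0$, it also chooses one observation from the table and reports both the choice and the observed value.

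| Channel | Observation |
|---|---|
| $B_r$, $r=1,2,3$ | $\lambda_r(\xi)$ with probability $5/16$; otherwise $\xi$ |
| $E_t$, $t=1,2$, when $\Theta=t$ | nothing with probability $5/16$; otherwise $\xi$ |
| $E_t$, $t=1,2$, when $\Theta=3-t$ | $\lambda_1(\xi)$, $\lambda_2(\xi)$, or $\lambda_3(\xi)$ with probability $5/16$ each; $\lambda_4(\xi)$ with probability $1/16$ |

We have $B_r\succeq E_t$ for all $r,t$. If $\Theta=t$, Bob discards the observation $\lambda_r(\xi)$ and passes on the observation $\xi$. If $\Theta=3-t$, he passes on $\lambda_r(\xi)$. When he sees $\xi$, he outputs one of the other three forms with probabilities $5/11$, $5/11$, and $1/11$, the last for $\lambda_4$. The three states use the pairs $(B_1,E_1)$, $(B_2,E_2)$, and $(B_3,E_2)$, with $Z$ generated from $Y$ in this way.

*Step 2: A supporting line.* For $V$ of length $k$, put
$$c_r=I(V;X^k|B_r(X^k)),\qquad e_t=I(V;X^k|E_t(X^k)).$$
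Then $k\gamma(V)=\max_rc_r$ and $k\rho(V)=\min_te_t-\max_rc_r$. Define
$$\Phi(V):=\frac{e_1+e_2}2-\frac{13}5\cdot\frac{c_1+c_2+c_3}3,\qquad L_k:=\sup_V\Phi(V).$$
We claim that
$$\sup_{0\le\Gamma<\infty}\big[F_k(P,\Gamma)-\tfrac85\Gamma\big]=L_k/k.\tag{14}$$

The inequality "$\le$" follows by bounding the minimum and the maximum by averages. For "$\ge$", consider the group generated by the cyclic shift and the exchange of labels 1 and 2. It preserves $P$. Up to renaming outputs, it permutes Bob's channels transitively and Eve's channels transitively. Draw one uniform group element, apply it to all $k$ letters before generating $V$, and include it in the description. This replaces each $c_r$ and each $e_t$ by the corresponding average, which proves (14).

All channels reveal the label sequence $\theta$, and the conditional law of $V$ can be chosen separately for each $\theta$. Hence
$$L_k=\sum_{\theta\in\{0,1,2\}^k}\Pr(\Theta^k=\theta)\,L(\theta),\tag{15}$$
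where $L(\theta)$ is the supremum of $\Phi$ conditional on $\Theta^k=\theta$. Letters with label 0 play no role in $L(\theta)$. Constant descriptions give $L(\theta)\ge0$. Independent descriptions of two blocks give $L(\theta\theta')\ge L(\theta)+L(\theta')$.

*Step 3: One nonzero label.* Let $\xi$ be the only point. Put $H_0=H(\xi|V)$ and $H_j=H(\lambda_j(\xi)|V)$ for $j=1,\dots,4$. Then
$$d_0:=I(V;\xi)=2\log3-H_0,\qquad d_j:=I(V;\xi|\lambda_j(\xi))=\log3-H_0+H_j.$$
From the table, $16c_r=5d_r$ and $16(e_1+e_2)=5(d_0+d_1+d_2+d_3)+d_4$. Therefore
$$32\,\Phi=5d_0+d_4-\tfrac{11}3(d_1+d_2+d_3)=5H_0+H_4-\tfrac{11}3(H_1+H_2+H_3).$$
Apply Lemma 2 to the first two coordinates of $\xi$, conditionally on $V$. It gives $5H_0+H_4\le4H_1+4H_2+3H_3$. Averaging over the three cyclic shifts gives $\Phi\le0$.

Thus $L(\theta)=0$ whenever $\theta$ has at most one nonzero label. In particular $L_1=0$, and (14) gives $F(\Gamma)\le\frac85\Gamma$.

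*Step 4: Two equal nonzero labels.* Let $\xi,\xi'$ be the only points and take $V=\xi+\xi'$. Suppose that the chosen observations have kernels $\mathcal N,\mathcal N'\subset\mathcal G$. Given these observations, $V$ is uniform on a coset of $\mathcal N+\mathcal N'$. Each $c_r$ and $e_t$ therefore equals $\mathbb E[\dim(\mathcal N+\mathcal N')]\log3$. In units of $(\log3)/256$, the values are:

- $256-11^2=135$ for each of Bob's channels;
- $2\cdot135=270$ for Eve's channel whose index equals the label;
- $512-(3\cdot5^2+1)=436$ for her other channel.

In these units $\Phi=353-351=2$, so $L(\theta)>0$.

For $k=2$, let $V$ consist of the labels, together with $\xi+\xi'$ when the labels are equal and nonzero. By symmetry $e_1=e_2$, and so
$$\frac{\rho(V)}{\gamma(V)}=\frac{353-135}{135}=\frac{218}{135},\qquad\gamma(V)=\frac{81}{361}\cdot\frac{135}{256}\log3>0.18.$$
Theorem 1 and (6) now give (5).

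*Step 5: No block length suffices.* Fix $k$. With positive probability, each of two consecutive blocks of length $k$ has exactly one nonzero label, and these two labels agree. On this event, Steps 3 and 4 give $L(\theta\theta')>0=L(\theta)+L(\theta')$. By (15) and superadditivity, $L_{2k}>2L_k$. Hence $L_\infty:=\sup_kL_k/k$ is strictly larger than every $L_k/k$, and in particular it is positive.

By (14), $L_\infty$ is the supremum of $F_\infty(P,\Gamma)-\frac85\Gamma$. This function is continuous on $(0,\infty)$. It tends to $-\infty$ as $\Gamma\to\infty$, because $F_\infty\le\log19$. By Theorem 2b) with $T=2$, it is at most $\frac45\Gamma$, and this bound extends to $\Gamma=0$ because $F_\infty$ is nondecreasing. The supremum is therefore attained at some $\Gamma^*\in(0,\infty)$. For every $k$,
$$F_k(P,\Gamma^*)\le L_k/k+\tfrac85\Gamma^*<L_\infty+\tfrac85\Gamma^*=C_{\rm sk}(\mathfrak S,\Gamma^*).$$
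This completes the proof. ∎

## V. Conclusion

For compound sources with degraded closure, the capacity formula of [5] holds for arbitrary sets of marginals when it is evaluated on the closure. Its rate-limited version (1) is always within a factor of two of the capacity. It is exact for a binary transmitter alphabet, for at most two receiver channels per marginal, and for one eavesdropper channel per marginal. With three receiver channels and two eavesdropper channels, every finite-letter version of it can fall short.

Two questions remain open. The largest possible ratio of the capacity to (1) is only shown to lie between $109/108$ and $2$. Also, Theorem 3 does not exclude a single-letter formula of a different form for all degraded sources.
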